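# WildWood on dyadic trees: a critical exponent for subtree aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** WildWood (WW) replaces each tree of a Random Forest by an exponentially weighted average of its subtrees, and comes with an oracle inequality for the mean out-of-bag loss. We determine how far its accuracy extends to stronger norms. Our setting is least-squares regression with uniform design, Hölder smoothness $s\le1$ and fully grown dyadic trees. For Gaussian noise of variance $\sigma^2$ and a fixed temperature $\eta\le1/(2\sigma^2)$, we identify a critical exponent $p^*$. The $L^p$ risk has the minimax order $n^{-\rho}$, $\rho=s/(2s+d)$, when $p<p^*$. For forests of $n^{o(1)}$ trees, it equals $n^{-\rho p^*/p+o(1)}$ when $p\ge p^*$. In supremum norm, each such fixed temperature loses a power of $n$, whatever the number of trees. The best rate reachable by tuning $\eta$ in this range is of exact order $(\log^2n/(n\log\log n))^{\rho}$.

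## 1 Introduction

This paper studies the limits of the subtree aggregation used in WildWood (Gaïffas, Merad and Yu, 2021). Theorem 2 of that work compares the mean out-of-bag loss of one aggregated tree with that of its best subtree, and its authors rely on aggregation to keep fully grown trees from overfitting. For least squares, a mean loss corresponds to the $L^2$ error. We ask for which stronger norms the protection against overfitting holds. To separate aggregation from split finding, we use dyadic splits. The bootstrap, node values, prior and weights are those of WW.

Firstly, the guarantee can be strengthened up to an exact point. For Gaussian noise and $\eta\sigma^2\le1/2$, WW is minimax in $L^p$ for every $p<p^*$. This holds adaptively over Hölder balls of smoothness at most one, with no logarithmic loss. Beyond $p^*$, a forest of $n^{o(1)}$ trees loses a power of $n$, which we compute. The exponent $p^*$ is given by a formula that depends only on $\eta\sigma^2$.

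Secondly, adding trees does not remove the transition. For any number of trees, it occurs at $p=(1+o(1))/(\eta\sigma^2)$ as $\eta\sigma^2\to0$. When $\eta\sigma^2=1/8$, it lies between $8$ and $11.6$.

Finally, we bound the supremum-norm risk from both sides, for Gaussian or bounded noise. A large $\eta$ makes the forest follow local fluctuations of the noise, and a small $\eta$ makes it miss narrow features of the signal. The best compromise is $\eta\asymp\log\log n/\log n$, and it is not minimax.

**Related works.** Averaging over all subtrees goes back to Willems, Shtarkov and Tjalkens (1995) and Helmbold and Schapire (1997). Mourtada, Gaïffas and Scornet (2021) proved $L^2$ adaptation, up to a logarithm, for an online version on Mondrian trees. Pruning was analysed in $L^2$ by Donoho (1997) and, with a hold-out sample, by Gey and Nédélec (2005). For general finite dictionaries, Høgsgaard, Rebeschini and Wegel (2026) showed that exponential weights with a small constant $\eta$ have optimal expected excess risk. For least squares, this is again an $L^2$ statement.

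The closest work is that of Castillo and Ročková (2021). For Bayesian CART in univariate white noise, they obtain the supremum-norm rate $(\log^2n/n)^{s/(2s+1)}$ and show that it is sharp for their priors. One of our lower bounds uses their idea that an isolated bump must pay for a whole branch of the tree. Tuned WW improves on their rate by a power of $\log\log n$. Cattaneo, Klusowski and Tian (2022) proved pointwise failures of CART caused by unbalanced splits, a cause that is absent here. We know of no earlier identification of a critical $L^p$ exponent for subtree aggregation. Our lower bounds also use two classical tools: Cramér's exponential tilting and the second-moment method for mixtures.

**Limitations.** Our splits ignore the labels, so that trees differ only through the bootstrap, and features are not binned. We claim nothing about greedy splits or the log-loss. The exact value of $p^*$ requires Gaussian noise and $\eta\sigma^2\le1/2$. For forests of polynomial size or more, we only bracket the transition.

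## 2 WildWood on dyadic trees

We observe i.i.d. pairs $(x_i,y_i)$, $i\le n$, with $x_i$ uniform on $[0,1)^d$ and $y_i=f(x_i)+\varepsilon_i$. For fixed $s\in(0,1]$ and $\Lambda>0$, the function $f$ belongs to
$$\mathcal H=\{f:\ \|f\|_\infty\le\Lambda,\ \ |f(x)-f(x')|\le\Lambda\|x-x'\|_\infty^s\}.$$
We always assume that $\mathbb E[e^{\lambda\varepsilon_i}\mid x_i]\le e^{\lambda^2/2}$ for all real $\lambda$. For a noise level $\sigma$, rescale the labels and replace $\eta$ by $\eta\sigma^2$. We single out two cases, in which the noise is independent of the design:

- **(G)** the noise is standard Gaussian;
- **(B)** the noise has a fixed, centered, non-degenerate law on $[-1,1]$.

### 2.1 Random decision trees

Each tree draws $n$ indices with replacement. The distinct indices drawn are in-the-bag (itb), and the others are out-of-bag (oob). We identify nodes with dyadic cells: a cell $v$ of depth $|v|=j$ is halved along coordinate $1+(j\bmod d)$.

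Let $a_v,b_v$ be the numbers of itb and oob samples in $v$, and let $\hat y_v,\bar y_v$ be their respective mean labels. Starting from the root, a node is split whenever both children contain samples of both kinds. This defines a finite tree $\mathcal T$.

### 2.2 Prediction function

Put $L_v(c)=\sum_{i\ \mathrm{oob},\,x_i\in v}(c-y_i)^2$ and $L_v=L_v(\hat y_v)$. A subtree $T$, in which each node has zero or two children, predicts $\hat y_T=\hat y_v$ on each of its leaves $v$. Its loss $L_T$ is the sum of $L_v$ over these leaves.

Let $|T|$ be the number of nodes of $T$, and let $\|T\|$ count those that are not leaves of $\mathcal T$. The weights $2^{-\|T\|}$ sum to one over the subtrees rooted at a given node $v$. With sums over these subtrees, define
$$W_v=\sum_T2^{-\|T\|}e^{-\eta L_T},\qquad \hat f_v=\frac1{W_v}\sum_T2^{-\|T\|}e^{-\eta L_T}\,\hat y_T .$$
As in WW, we call $\eta$ the temperature. The tree predicts $\hat f=\hat f_{\rm root}$. The forest $\hat g$ averages $M$ such predictors with independent bootstraps, where $M$ may depend on $n$.

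## 3 Theoretical guarantees and their limits

For $1\le p<\infty$, let
$$\mathcal R_p=\sup_{f\in\mathcal H}\big(\mathbb E\|\hat g-f\|_p^p\big)^{1/p},\qquad \mathcal R_\infty=\sup_{f\in\mathcal H}\mathbb E\|\hat g-f\|_\infty,\qquad\rho=\frac s{2s+d}.$$
Under (G), the minimax rates are $n^{-\rho}$ and $(\log n/n)^\rho$ respectively (Stone, 1982).

The critical exponent is defined through the weight of a cell that contains only noise. Take two independent Gaussian white noises on $[0,1)$. Let $\xi_u,\xi'_u$ be their integrals over a dyadic interval $u$, scaled to unit variance. With $r=1/(e-1)$, the limiting ratio of oob to itb samples, set
$$Z=\sum_{T\text{ finite}}2^{-|T|}\exp\Big(\eta\sum_{u\in\mathrm{leaves}(T)}\big(2\sqrt r\,\xi_u\xi'_u-r\xi_u^2\big)\Big).$$
The sum is over the finite rooted subtrees of the infinite binary tree. With $\bar q=1/(2\eta)$, define
$$p^*=2\max_{0\le q\le\bar q}\big\{q-\log_2\mathbb EZ^q\big\},\qquad p^\dagger=\frac{1-\mathbb E\log_2Z}{\eta}.$$

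**Theorem 1 (Critical exponent).** *Assume (G), and fix $\eta\in(0,1/2]$ and $p\in[1,\infty)$.*

1. *If $p<p^*$, then $\mathcal R_p=O(n^{-\rho})$, uniformly in $M$.*
2. *If $p\ge p^*$ and $M=n^{o(1)}$, then $\mathcal R_p=n^{-\rho p^*/p+o(1)}$.*

The formula for $p^*$ reflects a competition. Going $j$ levels below the right resolution multiplies the standard error by $2^{j/2}$. The aggregate reaches leaves $j$ levels down with probability about $2^{-jp^*/2}$.

**Theorem 2 (Large forests).** *Assume (G), and fix $\eta\in(0,1/2]$ and $p\in[1,\infty)$. Uniformly in $M$, we have $\mathcal R_p\ge n^{-\rho p^\dagger/p-o(1)}$. Moreover,*
$$\frac1\eta\le p^*\le p^\dagger\le\frac{1-\log_2\big(1-\sqrt{1-e^{-r\eta}}\big)}\eta=\frac{1+O(\sqrt\eta)}{\eta}. \tag{1}$$

Part of the upper bound holds without Gaussianity.

**Proposition 1 (Sub-Gaussian noise).** *Fix $\eta\in(0,1/2]$ and $1\le p<1/\eta$. Then $\mathcal R_p=O(n^{-\rho})$, uniformly in $M$ and in the noise law.*

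For labels in $[-B,B]$, Corollary 2 of Gaïffas, Merad and Yu (2021) prescribes $\eta=1/(8B^2)$. Since one can take $\sigma=B$, this choice attains the rate $n^{-\rho}$ for all $p<8$.

The lower bounds above come from rare events. The next one also holds on typical samples, and for bounded labels.

**Theorem 3 (Supremum norm).** *Assume (G) or (B). There are $c,C>0$ such that, for all large $n$, all $M$ and all $\eta\in[1/\log n,1/2]$,*
$$c\,\frac{(\log n)^\rho+n^{c\eta}}{(\eta n)^\rho}\le\mathcal R_\infty\le C\,\frac{(\log n)^\rho+n^{C\eta}}{(\eta n)^\rho}.$$
*If $\eta\in(0,1/2]$ is fixed and $n$ is large, some $f\in\mathcal H$, depending on $n$, satisfies $\mathbb P(\|\hat g-f\|_\infty\ge n^{-\rho+c\eta})\ge3/4$.*

**Theorem 4 (Best temperature).** *Assume (G) or (B). Uniformly in $M$,*
$$\inf_{0<\eta\le1/2}\mathcal R_\infty\asymp\Big(\frac{\log^2n}{n\log\log n}\Big)^\rho .$$
*This order is attained at $\eta=c\log\log n/\log n$ for a small constant $c>0$. If $M=n^{o(1)}$, the infimum over all $\eta>0$ has the same order.*

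The proofs are given in Sections 5 to 7.

## 4 Conclusion

On dyadic trees with Gaussian noise and $\eta\sigma^2\le1/2$, subtree aggregation controls the error at the minimax rate up to a finite moment, of order $1/(\eta\sigma^2)$. Neither more trees nor another temperature in this range makes it minimax in supremum norm. Three questions remain open: the subpolynomial factors at $p=p^*$, the exact transition for infinite forests, and the case of greedy splits.

## 5 Preliminary lemmas

**Notation.** Throughout, $n$ is large. Constants $c,C>0$ may depend on $s,d,\Lambda$ and, in lower bounds, on the noise law. They may depend on $\eta$ and $p$ in Lemma 4 and Section 6, where these are fixed.

Put $N_j=n2^{-j}$ and $h_j=2\Lambda2^{-js/d}$. The oscillation of $f\in\mathcal H$ on a cell of depth $j$ is at most $h_j$. Also, $N_jh_j^2\asymp nh_j^{1/\rho}$ and $\rho\le1/3$. Apart from Lemma 3(b), this section needs only $|f|\le\Lambda+1$ in place of $f\in\mathcal H$.

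Let $\hat\varepsilon_v,\bar\varepsilon_v$ be the itb and oob noise means in $v$, and let $\varepsilon^*=\max_i|\varepsilon_i|$. An event is *negligible* if its probability decays faster than every power of $n$. Since $|\hat f-f|\le C+\varepsilon^*$, such events do not affect our bounds.

Let $\mathcal F$ be generated by the design and the bootstrap. Let $\mathcal E\in\mathcal F$ be the event that, in every cell with $N_{|v|}\ge\log^5n$, the counts $a_v$ and $b_v$ are within a factor $1\pm1/\log n$ of $(1-1/e)N_{|v|}$ and $N_{|v|}/e$. Its complement is negligible, by McDiarmid's inequality for the number of itb indices and Chernoff's bound. Let $J$ be the largest depth with $N_J\ge\log^6n$. On $\mathcal E$, every node of depth at most $J$ is split.

**Weights along a path.** Draw $T$ with probability $2^{-\|T\|}e^{-\eta L_T}/W_{\rm root}$. Let $\Omega_v$ be the probability that $v\in T$, and $\omega_v$ the probability that $v$ is a leaf of $T$. Given $x$, let $v_j$ be the cell of depth $j$ containing $x$, and $u_j$ its sibling. For $v_m\in\mathcal T$ and $j<m$, summing over the subtrees attached to the path gives
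$$\frac{\Omega_{v_m}}{\omega_{v_j}}=2e^{\eta L_{v_j}}W_{v_m}\prod_{j<l\le m}\frac{W_{u_l}}2,\qquad \hat f(x)=\sum_{l<m}\omega_{v_l}\hat y_{v_l}+\Omega_{v_m}\hat f_{v_m}(x). \tag{2}$$
Finally, put $\chi_v=b_v(\hat y_v-\bar y_v)^2$, so that $L_v(c)-L_v=b_v(c-\bar y_v)^2-\chi_v$.

**Lemma 1.** *On $\mathcal E$, every subtree $T$ rooted at $v$ satisfies*
$$\eta\sum_{w\in\mathrm{leaves}(T)}b_w(\hat y_v-\bar y_w)^2\le\log\frac1{\omega_v}+|T|\log2+\eta\sum_{w\in\mathrm{leaves}(T)}\chi_w .$$

*Proof.* We have $\omega_v\le e^{-\eta L_v}/W_v\le2^{|T|}e^{-\eta(L_v-L_T)}$, and $L_v-L_T=\sum_w(L_w(\hat y_v)-L_w)$. ∎

**Lemma 2.** *For a fixed family $\mathcal U$ of disjoint cells of depth at most $J$, we have $\mathbb E[\mathbf 1_{\mathcal E}\exp(c\sum_{u\in\mathcal U}\chi_u)]\le2^{|\mathcal U|}$.*

*Proof.* Condition on the bootstrap and on which cell of $\mathcal U$, if any, contains each $x_i$. The labels are then independent, sub-Gaussian with bounded parameter, and identically distributed within each cell. On $\mathcal E$ we have $1\le b_u\le a_u$. Given such counts, the variables $\sqrt{b_u}(\hat y_u-\bar y_u)$ are independent, centered and sub-Gaussian with bounded parameter. ∎

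For a node $v$, define
$$D_v=L_v-\sum\varepsilon_i^2,\qquad Z_v=W_v\exp\Big(\eta\sum\varepsilon_i^2\Big),$$
where both sums are over the oob samples in $v$.

**Lemma 3.** *Let $\eta\le1/2$.*

*(a) Given $\mathcal F$, the variables $Z_v$ of disjoint nodes are independent, and $\mathbb E[Z_v^q\mid\mathcal F]\le1$ for $0\le q\le\bar q$. Likewise, $\mathbb EZ^q\le1$.*

*(b) Assume (G) and fix $\eta$. As $n\to\infty$, take any sequence of functions in $\mathcal H$, configurations in $\mathcal E$, and nodes $v$ of depth $j\le J$ with $N_jh_j^2\to0$. Then the conditional law of $(Z_v,\sqrt{b_v}\,\bar\varepsilon_v)$ converges to that of $(Z,\xi'_{\rm root})$.*

*Proof.* (a) Disjoint nodes involve disjoint noise variables. Put $\Delta_i^T=\hat y_T(x_i)-f(x_i)$, which does not depend on the oob noise. Since $\bar q\ge1$, Jensen's inequality gives
$$Z_v^{\bar q}\le\sum_T2^{-\|T\|}\exp\Big(\sum_{i\ \mathrm{oob},\,x_i\in v}\big(\Delta^T_i\varepsilon_i-(\Delta^T_i)^2/2\big)\Big).$$
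Each exponential has conditional mean at most one. The same argument applies to $Z$, because $2^{-|T|}$ is the law of a critical branching process, which is almost surely finite.

(b) Restrict both sums to subtrees of height at most a fixed $\kappa$. For large $n$, their prior weights agree. The standardized noise means in the cells involved are jointly Gaussian, and their covariances converge to those of $(\xi_u,\xi'_u)$. Moreover $b_u/a_u\to r$ and $N_jh_j^2\to0$, so
$$D_u=b_u\hat\varepsilon_u^2-2b_u\hat\varepsilon_u\bar\varepsilon_u+o_{\mathbb P}(1).$$
The restricted sums therefore converge in law, jointly with $\sqrt{b_v}\,\bar\varepsilon_v$. In both models, the omitted part has mean at most the prior probability of a height above $\kappa$. This tends to zero as $\kappa\to\infty$. ∎

The next lemma controls nodes that are too coarse. Applying Lemma 1 along a single path would cost a logarithm. We avoid this by letting many paths share their upper part.

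**Lemma 4.** *Fix $\eta>0$ and $p\ge1$. For every $k\le J$,*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int\sum_{j<k}\omega_{v_j}|\hat y_{v_j}-\bar y_{v_k}|^p\,dx\Big]\le CN_k^{-p/2}.$$

*Proof.* Consider pairs $(w,v)$, where $|w|=k$ and $v$ is a strict ancestor of $w$. Define the sub-probability
$$Q(\cdot)=\mathbb E\Big[\mathbf 1_{\mathcal E}\,2^{-k}\sum_{w,v}\omega_v\mathbf 1\{\cdot\}\Big].$$
It suffices to bound all moments of $G=\eta b_w(\hat y_v-\bar y_w)^2$ under $Q$.

Put $\tau_u=\log2+\eta\chi_u$ and fix an integer $\ell\ge1$. Let $S(w)$ be the sum of $\tau_u$ over the nodes of depth at least $k-\ell$ on the path to $w$, and over their siblings. By Lemma 2 and a union bound, $Q(S>C\ell^2)\le C2^{-\ell}$. Call $(w,v)$ *bad* if $G>S(w)+\ell$.

If $|v|\ge k-\ell$, apply Lemma 1 to the smallest subtree rooted at $v$ that contains $w$. It shows that a bad pair has $\omega_v<e^{-\ell}$. These bad pairs therefore have mass at most $\ell e^{-\ell}$.

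If $|v|<k-\ell$, let $\Gamma_v$ be the set of $w$ such that $(w,v)$ is bad. Apply Lemma 1 to the smallest subtree rooted at $v$ that contains $\Gamma_v$ and all descendants of $v$ of depth $k-\ell$. Subtracting $\sum_{w\in\Gamma_v}S(w)$ from both sides gives
$$|\Gamma_v|\le\log\frac1{\omega_v}+\sum_{u\subseteq v,\ |u|\le k-\ell}\tau_u .$$
Multiply by $2^{-k}\omega_v$ and sum over $v$. We have $\omega_v\log(1/\omega_v)\le1$ and $\sum_{v\supseteq u}\omega_v\le1$. Hence these bad pairs have mass at most
$$2^{-k}\sum_{|u|\le k-\ell}\mathbb E[\mathbf 1_{\mathcal E}(1+\tau_u)]\le C2^{-\ell}.$$
Thus $Q(G>C\ell^2)\le C2^{-\ell}$ for every $\ell$, which proves the lemma. ∎

We turn to nodes that are too fine. On $\mathcal E$, put $\Omega^{(k)}_j=\Omega_{v_j}/\Omega_{v_k}$ for $k\le j\le J$. Then
$$|\hat f_{v_k}(x)-f(x)|\le\operatorname{osc}(f,v_k)+\sum_{j=k}^{J-1}\Omega_j^{(k)}|\hat\varepsilon_{v_j}|+\Omega_J^{(k)}\varepsilon^*. \tag{3}$$
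For $k\le l<j\le J$, we have $\omega_{v_l}\le\Omega_{v_k}$, so (2) yields
$$\Omega_j^{(k)}\le2e^{\eta D_{v_l}}P_{l,j},\qquad P_{l,j}=Z_{v_j}\prod_{l<l'\le j}\frac{Z_{u_{l'}}}2 . \tag{4}$$
For an oob sample in $v$, write $\hat y_v-f(x_i)=\hat\varepsilon_v+\delta_i$. Here $\delta_i$ is $\mathcal F$-measurable and $|\delta_i|\le\operatorname{osc}(f,v)$. For any $\Delta>0$ with $\Delta^2\ge\sum\delta_i^2$, expanding the squares gives
$$D_v\le3\Delta^2+3b_v\hat\varepsilon_v^2+b_v\bar\varepsilon_v^2+\Delta^{-2}\Big(\sum\delta_i\varepsilon_i\Big)^2. \tag{5}$$

**Lemma 5.** *Let $\eta\le1/2$, $N_k\ge n^\rho$ and $\operatorname{osc}(f,v_k)\le N_k^{-1/2}$. Let $0<q\le\bar q$, and suppose that on $\mathcal E$,*
$$\mathbb E[(Z_{u_l}/2)^q\mid\mathcal F]\le2^{-\gamma}\qquad(k<l\le J).$$
*If $\max(1,q)\le p<2\gamma$, then $\mathbb E[\mathbf 1_{\mathcal E}|\hat f_{v_k}(x)-f(x)|^p]\le CN_k^{-p/2}$, where $C$ depends only on $p,q,\gamma,\rho$.*

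*Proof.* Work conditionally on $\mathcal F$, on $\mathcal E$. The factor $e^{\eta D_{v_l}}$ in (4) may have too few moments, so we choose the best of $m$ starting levels, for a large constant $m$. Put $D_*=\min_{k\le l<k+m}D_{v_l}$.

Averaging (5) with $\Delta=1$ over these levels gives $D_*\le3+3\|V\|^2/m$, where $V$ is a vector of $3m$ linear forms in the noise. The three forms at level $l$ involve only samples in $v_l$, with coefficients at most $b_{v_l}^{-1/2}$ in absolute value. The Gram entries between levels $l$ and $l'$ are therefore $O(2^{-|l-l'|/2})$. So the Gram matrix has norm at most an absolute constant $C_0$, and $\mathbb Ee^{\langle t,V\rangle}\le e^{C_0\|t\|^2/2}$.

Integrating $t$ against a Gaussian law gives $\mathbb Ee^{\|V\|^2/(4C_0)}\le2^{3m/2}$. Hence $\mathbb Ee^{\lambda D_*}$ is bounded for $0\le\lambda\le m/(12C_0)$.

Choose $\theta<1$ and $p'>p$ with $\theta\gamma/p'=1/2+\alpha$ and $\alpha>0$. Then choose $m\ge6C_0/(1-\theta)$. For $j\ge k+m$, use $\Omega_j^{(k)}\le1$, then (4), Hölder's inequality and $q\eta\le1/2$:
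$$\mathbb E(\Omega_j^{(k)})^{p'}\le\mathbb E(\Omega_j^{(k)})^{\theta q}\le2^q\Big(\mathbb Ee^{\theta q\eta D_*/(1-\theta)}\Big)^{1-\theta}\Big(\sum_{l=k}^{k+m-1}\mathbb EP_{l,j}^q\Big)^\theta\le C2^{-\theta\gamma(j-k)}.$$
The final bound is trivial for $j<k+m$.

Every fixed moment norm of $\hat\varepsilon_{v_j}$ is $O(N_j^{-1/2})$, and that of $\varepsilon^*$ is $O(\sqrt{\log n})$. By Hölder's inequality, the $L^p$ norm of (3) is at most
$$CN_k^{-1/2}\sum_{j\ge k}2^{-\alpha(j-k)}+C(N_J/N_k)^{1/2+\alpha}\sqrt{\log n}\le CN_k^{-1/2}.\qquad∎$$

## 6 Proofs of Theorems 1 and 2 and of Proposition 1

### 6.1 Proof of (1)

Taking $q=\bar q$ in Lemma 3(a) gives $p^*\ge1/\eta$. Jensen's inequality gives $\log\mathbb EZ^q\ge q\,\mathbb E\log Z$ and $\mathbb E\log Z\le0$, whence $p^*\le p^\dagger$.

The series $\phi(t)=\sum_T2^{-|T|}t^{|\mathrm{leaves}(T)|}$ satisfies $\phi=(t+\phi^2)/2$, so $\phi(t)=1-\sqrt{1-t}$. By convexity of log-sum-exp, $\mathbb E\log Z\ge\log\phi(e^{-r\eta})$. This is the last inequality in (1).

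### 6.2 Upper bounds

By convexity, it suffices to treat one tree. By monotonicity in $p$, we may assume $p\ge\bar q$. Let $k$ be the least depth with $N_kh_k^2\le\alpha$, for a constant $\alpha\in(0,1]$. Then $N_k\asymp n^{2\rho}$. By (2),
$$|\hat f(x)-f(x)|\le\sum_{j<k}\omega_{v_j}|\hat y_{v_j}-\bar y_{v_k}|+|\bar y_{v_k}-f(x)|+|\hat f_{v_k}(x)-f(x)|.$$
On $\mathcal E$, the first term is $O(N_k^{-1/2})$ in $L^p(\mathbb P\otimes dx)$, by Jensen's inequality and Lemma 4. So is the second, which is at most $h_k+|\bar\varepsilon_{v_k}|$. For the third, we check the hypothesis of Lemma 5.

If $p<1/\eta$, Lemma 3(a) allows $q=\gamma=\bar q$. This proves Proposition 1.

Under (G) with $p<p^*$, continuity provides $q\in(0,\bar q)$ and $\gamma$ with $p/2<\gamma<q-\log_2\mathbb EZ^q$. The variables $Z_u^q$ are uniformly integrable by Lemma 3(a), so their conditional means converge along every sequence in Lemma 3(b). The hypothesis of Lemma 5 thus holds for small $\alpha$ and large $n$. This proves the first part of Theorem 1.

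Now let $p\ge p^*$ and $1\le p_1<p^*$. Outside a negligible event, $|\hat f-f|^p\le(\log n)^{p-p_1}|\hat f-f|^{p_1}$. Letting $p_1\uparrow p^*$ gives $\mathcal R_p\le n^{-\rho p^*/p+o(1)}$.

### 6.3 Two tools for the lower bounds

The errors $E_1,\dots,E_M$ of the trees are i.i.d. given the data, with conditional mean $\mu$. In each of our risk norms, Jensen's inequality bounds both $\|M\mu\|$ and $\|E_1+(M-1)\mu\|$ by $\|\sum_mE_m\|$. Therefore, for $1\le p\le\infty$,
$$\mathcal R_p(M\text{ trees})\ge\frac{\mathcal R_p(\text{one tree})}{2M}. \tag{6}$$

Next, we construct a signal that forces the aggregate almost down to the right resolution. Let $k_0$ be the largest multiple of $d$ with $N_{k_0}h_{k_0}^2\ge\log^4n$. Writing $x^{(1)}$ for the first coordinate of $x$, put
$$f_0(x)=\frac{h_{k_0}}{16}\sin\big(2\pi\,2^{k_0/d}x^{(1)}\big).$$
Then $f_0\in\mathcal H$ and $cn^{2\rho}\le N_{k_0}\le Cn^{2\rho}\log^4n$.

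**Lemma 6.** *Let $f=f_0$. Outside a negligible event, $\omega_v\le e^{-\log^2n}$ for all $\eta\ge1/\log n$ and all $|v|\le k_0$.*

*Proof.* The two children of a cell of depth $k_0$ have signal means $\pm h_{k_0}/(8\pi)$. Outside a negligible event, their oob means differ by at least $ch_{k_0}$, and both have $\chi\le\log^2n$. Apply Lemma 1 to the complete subtree from $v$ to depth $k_0+1$:
$$\log\frac1{\omega_v}\ge2^{k_0-|v|}\big(c\eta N_{k_0}h_{k_0}^2-2\eta\log^2n-4\log2\big)\ge\log^2n .\qquad∎$$

### 6.4 Lower bounds

Assume (G), take $f=f_0$ and fix $x$. All estimates below are uniform in $x$. We show that a few large noise values near $x$ can pull the aggregate down to a leaf.

Let $k_1$ be the least depth with $N_{k_1}h_{k_1}^2\le1/\log n$. Let $H$ satisfy $20\le N_H<40$, and put $w=v_H$. Divide the depths in $(k_0,H]$ into $I=(k_1,J]$ and the remainder $I'$. Then
$$\ell:=|I|=(2\rho+o(1))\log_2n,\qquad|I'|=O(\log\log n).$$
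For $l\in I$, define
$$\zeta_l=\log\big(\tfrac12W_{u_l}e^{\eta L_{u_l}(f(x))}\big),\qquad\nu_l=\sqrt{b_{u_l}}\,(\bar y_{u_l}-f(x)).$$
Given $\mathcal F$, these pairs are independent. Since $N_lh_{l-1}^2\to0$, they differ from $(\log(Z_{u_l}/2),\sqrt{b_{u_l}}\,\bar\varepsilon_{u_l})$ by $o_{\mathbb P}(1)$. By Lemma 3(b), they converge in law to $(\log(Z/2),\xi'_{\rm root})$, uniformly over $l\in I$ and over $\mathcal E$.

**Three events.** Fix $z>0$, $\alpha\in(0,1/2)$ and an integer $\kappa\ge1$. Define $t\asymp\sqrt{\log n}$ by
$$\eta\kappa(1-2\alpha)^2t^2=z\ell .$$
Consider the following events.

- $\mathcal A$: the cell $w$ contains exactly $\kappa+1$ samples, whose noise values all lie in $[t,t+1]$.
- $\mathcal B$: the event $\mathcal E$ holds, $a_w=1$, $b_w=\kappa$, each $u_l$ with $l\le H$ contains samples of both kinds, and $\sum_{l\in I'}\chi_{u_l}\le\sqrt{\log n}$.
- $\mathcal G$: we have $\max_{l\in I}\nu_l^2\le\sqrt{\log n}$, and $\sum_{l\in I,\,l>j}\zeta_l\ge-z\ell$ for every $j$.

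We claim that $\mathbb P(\mathcal B)\ge c_\kappa>0$. Given a typical bootstrap, the prescribed counts in $w$ have probability bounded below, by Poisson approximation. Given also which samples fall in $w$, the others are uniform outside $w$. The probability that some $u_l$ lacks one kind of sample is then at most $\sum_{l\le H}2e^{-N_l/4}<1/2$. Moreover,
$$\mathbb E[\chi_u\mathbf 1_{a_u,b_u\ge1}]\le C\,\mathbb E[(1+b_u/a_u)\mathbf 1_{a_u\ge1}]\le C,$$
because $a_u,b_u$ are independent binomials with comparable means. Markov's inequality proves the claim.

Given that $w$ contains $\kappa+1$ samples, $\mathcal A$ has probability
$$\exp\Big(-(1+o(1))\frac{\kappa+1}{\kappa(1-2\alpha)^2}\,\bar qz\ell\Big). \tag{7}$$

**The prediction on $\mathcal A\cap\mathcal B\cap\mathcal G$.** On this event, $w$ is a leaf of $\mathcal T$. Let $k_0<j<H$ and write $y=\hat y_{v_j}$. By (2) and $\Omega_w\le1$,
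$$\log\frac1{\omega_{v_j}}\ge\eta\big(L_w(y)-L_w\big)+\sum_{j<l\le H}\log\big(\tfrac12W_{u_l}e^{\eta L_{u_l}(y)}\big).$$
Since $W_u\ge e^{-\eta L_u}/2$, each summand is at least $-\log4-\eta\chi_{u_l}$. The terms in $I'$ thus total at least $-o(\log n)$.

For $l\in I$, put $\Delta=y-f(x)$. The summand equals $\zeta_l+\eta(b_{u_l}\Delta^2-2\sqrt{b_{u_l}}\,\nu_l\Delta)$. Minimizing over $\Delta$ shows that the quadratic terms, if there are any, total at least
$$-\eta\frac{(\sum\sqrt{b_{u_l}}\,\nu_l)^2}{\sum b_{u_l}}\ge-C\max_{l\in I}\nu_l^2,$$
because the $b_{u_l}$ decay geometrically. Also $\chi_w\le4\kappa$. Hence
$$\log\frac1{\omega_{v_j}}\ge\eta\kappa(y-\bar y_w)^2-z\ell-o(\log n).$$

Now $\bar y_w\ge f(x)+t-1$. By the choice of $t$, every such node with $y\le f(x)+\alpha t$ has weight at most $n^{-c'}$, for some $c'>0$ depending on the fixed parameters. Lemma 6 handles $j\le k_0$. Consequently, outside a negligible event,
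$$\hat f(x)-f(x)\ge\alpha t/2\quad\text{on }\mathcal A\cap\mathcal B\cap\mathcal G. \tag{8}$$
Given $\mathcal F$, the three events involve disjoint sets of noise variables, so they are independent. It remains to estimate the probability of $\mathcal G$.

**End of the proof of Theorem 1.** Let $\psi(q)=\log\mathbb E(Z/2)^q$, whose minimum on $[0,\bar q]$ is $-(p^*/2)\log2$. Define $\psi_K$ by restricting this expectation to the event $(\log(Z/2),\xi'_{\rm root})\in[-K,K]^2$. We choose $K$ so that the boundary of the square has probability zero. Since $\mathbb EZ^{\bar q}\le1$, we have $\psi_K\to\psi$ uniformly on $[0,\bar q]$ as $K\to\infty$.

Let $q$ minimize $\psi_K$ on $[0,\bar q]$. For large $K$ we have $q>0$, because $\psi(0)=0>\psi(1)$. Thus $z_0=-\psi_K'(q)$ is nonnegative, and it vanishes unless $q=\bar q$. In both cases $qz_0=\bar qz_0$. Take $z=z_0+\alpha$.

Tilt the conditional law of each $(\zeta_l,\nu_l)$ by a density proportional to $e^{q\zeta_l}\mathbf 1\{|\zeta_l|,|\nu_l|\le K\}$. The normalizing constants tend to $e^{\psi_K(q)}$ and the tilted means of $\zeta_l$ tend to $-z_0$, uniformly. By Kolmogorov's inequality, with tilted probability tending to one,
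$$\max_j\Big|\sum_{l\in I,\,l>j}(\zeta_l+z_0)\Big|\le\alpha\ell .$$
This implies $\mathcal G$. Undoing the tilt gives, on $\mathcal E$,
$$\mathbb P(\mathcal G\mid\mathcal F)\ge\exp\big(\ell\,[\psi_K(q)+\bar qz_0-\bar q\alpha-o(1)]\big).$$
Multiply by (7) and by $\mathbb P(\mathcal B)$. The terms in $z_0$ cancel as $\alpha\to0$ and $\kappa\to\infty$. Letting then $K\to\infty$, we deduce from (8) that
$$\mathbb P\big(\hat f(x)-f(x)\ge1\big)\ge2^{-\ell(p^*/2+o(1))}=n^{-\rho p^*-o(1)}.$$
Integrating over $x$ and applying (6) completes the proof. ∎

**End of the proof of Theorem 2.** Take $z=\mathbb E\log(2/Z)+\alpha$. We have $\zeta_l\ge-\log4-\eta\chi_{u_l}$. Given $\mathcal F$, on $\mathcal E$, the variable $\chi_{u_l}$ is the square of a Gaussian with bounded mean and variance. So the variables $\min(\zeta_l,K)$ have bounded variances, and their means exceed $-z+\alpha/2$ for large $K$ and $n$.

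Kolmogorov's inequality and a Gaussian union bound for the $\nu_l$ give $\mathbb P(\mathcal G\mid\mathcal F)\to1$ uniformly on $\mathcal E$. By (8), given $\mathcal A$, the error of a tree at $x$ is at least $\alpha t/2$ with probability bounded below.

We must check that other bootstrap draws cannot cancel this error. On $\mathcal A$, nodes inside $w$ have positive noise means. For each of the $H$ strict ancestors of $w$, setting the noise in $w$ to zero can only decrease the itb noise mean, and leaves a centered Gaussian of variance at most one. Therefore
$$\mathbb E[(\hat f(x)-f(x))_-\mid\mathcal A]\le2\Lambda+\sqrt{2\log(H+1)}=o(t).$$
Since $\mathcal A$ depends only on the data, for every $M$ we get
$$\mathbb E[\hat g(x)-f(x)\mid\mathcal A]=\mathbb E[\hat f(x)-f(x)\mid\mathcal A]\ge1.$$
Hence $\mathbb E|\hat g(x)-f(x)|^p\ge\mathbb P(\mathcal A)$. Integrate over $x$, and let $\alpha\to0$ and $\kappa\to\infty$ in (7). This gives $\mathcal R_p^p\ge n^{-\rho p^\dagger-o(1)}$. ∎

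## 7 Proofs of Theorems 3 and 4

In this section, constants do not depend on $\eta$. Put $\eta_n=\log\log n/\log n$.

### 7.1 Upper bound

Let $\eta\le1/2$. With probability $1-O(n^{-2})$, the event $\mathcal E$ holds, $\varepsilon^*\le C\sqrt{\log n}$, and for all $x$, all $j\le J$ and all $l<j$,
$$\begin{gathered}|\hat\varepsilon_{v_j}|+|\bar\varepsilon_{v_j}|\le C\sqrt{\frac{\log n}{N_j}},\qquad D_{v_j}\le3\sum\delta_i^2+C\log n,\\ \chi_{v_j}+\sum_{l'\le j}\chi_{u_{l'}}\le C\log n,\qquad P_{l,j}\le2^{-(j-l)}n^{8\eta}.\end{gathered} \tag{9}$$
These four bounds follow respectively from sub-Gaussian tails, from (5), from Lemma 2, and from Lemma 3(a) with Markov's inequality of order $\bar q$. Each fails with probability $O(n^{-4})$, and there are $O(n\log n)$ of them. By Cauchy–Schwarz, the exceptional event contributes $o(n^{-\rho})$ to the risk.

Suppose now that $\eta\ge1/\log n$. Let $k\le k'$ be the least depths with $\eta N_kh_k^2\le\log n$ and $\eta N_{k'}h_{k'}^2\le1$. Then
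$$h_k\asymp\Big(\frac{\log n}{\eta n}\Big)^\rho,\qquad\sqrt{\frac{\log n}{N_{k'}}}\asymp\frac{\sqrt{\eta\log n}}{(\eta n)^\rho}\le\frac{n^\eta}{(\eta n)^\rho}.$$
We treat three ranges of depths, on the event (9).

For $j<k$, Lemma 1 along the path from $v_j$ to $v_k$ gives
$$\sum_{j<k}\omega_{v_j}(\hat y_{v_j}-\bar y_{v_k})^2\le\frac{C\log n}{\eta N_k}\le Ch_k^2.$$

The values $\bar y_{v_k}$ and $\hat y_{v_j}$ for $k\le j<k'$ are within $h_k+C\sqrt{\log n/N_{k'}}$ of $f(x)$.

For $k'\le j\le J$, inequality (4) gives $\Omega_j^{(k')}\le C2^{-(j-k')}n^{C\eta}$. By (3),
$$|\hat f_{v_{k'}}(x)-f(x)|\le h_{k'}+Cn^{C\eta}\sqrt{\log n/N_{k'}}.$$

Inserting these bounds in (2) proves the upper bound of Theorem 3 for one tree. Convexity extends it to every $M$.

### 7.2 A large $\eta$ follows the noise

Let $\eta\ge C_1\eta_n$, and put $\bar\eta=\min(\eta,1)$. Take $f=f_0$ and set
$$m=k_0+\lceil c_2\bar\eta\log n\rceil,\qquad t=c_1\sqrt{\log n/N_m}.$$
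We choose $c_1$ small, then $c_2$ small, then $C_1$ large. In particular, we can ensure that
$$N_m\ge n^\rho,\qquad N_mh_m^2\le1,\qquad t/2\ge n^{-\rho+c_2\bar\eta/4}.$$

For a cell $w$ of depth $m$, let $\mathbb P_w$ be the model in which the noise in $w$ is exponentially tilted to have mean $t$. Its regression function is $f_0+t\mathbf 1_w$. Its centered noise is standard Gaussian or has range at most $2$, so Section 5 applies.

The likelihood ratios $\mathcal L_w=d\mathbb P_w/d\mathbb P$ satisfy
$$\mathbb E\mathcal L_w\mathcal L_{w'}=1\quad(w\ne w'),\qquad\mathbb E\mathcal L_w^2\le(1+C2^{-m}t^2)^n\le n^{1/4}.$$
There are $2^m\ge n^{1/3-o(1)}$ cells, so the average of the $\mathcal L_w$ has variance $o(1)$. The uniform mixture of the $\mathbb P_w$ is therefore within $o(1)$ of $\mathbb P$ in total variation. By Cauchy–Schwarz, negligible events also remain negligible under each $\mathbb P_w$.

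We now show that, under $\mathbb P_w$, the aggregate reproduces this undetectable bump. Fix $x\in w$ and, on $\mathcal E$, put
$$F=\sum_{j<m}\omega_{v_j}\hat y_{v_j}+\Omega_w\hat y_w.$$
Lemma 6 disposes of the terms $j\le k_0$. Lemma 1 along the paths to $w$, together with Lemma 2, gives
$$\mathbb E_w\Big[\mathbf 1_{\mathcal E}\sum_{k_0<j<m}\omega_{v_j}(\hat y_{v_j}-\bar y_w)^2\Big]\le\frac{C(m-k_0)}{\bar\eta N_m}\le\frac{Cc_2\log n}{N_m}.$$
Both $\hat y_w$ and $\bar y_w$ are within $O(N_m^{-1/2})$ of $f_0(x)+t$ in $L^1$. For small $c_2$, it follows that
$$\mathbb E_w\big[\mathbf 1_{\mathcal E}|F-f_0(x)-t|\big]\le t/20.$$

If $\eta\le1/2$, Lemma 5 with $p=q=\gamma=1$ gives $\mathbb E_w[\mathbf 1_{\mathcal E}|\hat f(x)-F|]\le CN_m^{-1/2}=o(t)$. Thus $\mathbb E_w|\hat g(x)-f_0(x)-t|\le t/10$ for every $M$. By Markov's inequality, $\|\hat g-f_0\|_\infty\ge t/2$ with $\mathbb P_w$-probability at least $4/5$. Averaging over $w$ yields
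$$\mathbb P\big(\|\hat g-f_0\|_\infty\ge n^{-\rho+c_2\bar\eta/4}\big)\ge3/4. \tag{10}$$

If $\eta>1/2$, observe that $F$ is exactly the average of $\hat f$ over the itb points of $w$. Since $f_0$ varies by $o(t)$ on $w$, the same reasoning proves (10) for $M=1$. By (6),
$$\mathcal R_\infty\ge n^{-\rho+c}/M\qquad(\eta>1/2). \tag{11}$$

### 7.3 A small $\eta$ misses the signal

Let $\eta\le C_1\eta_n$, and put $\eta'=\max(\eta,1/\log n)$. Let $k$ be the least multiple of $d$ with $\eta'N_kh_k^2\le c_3\log n$, where $c_3$ is small. Then $2^k\ge n^{1/3-o(1)}$ and $\sqrt{\log n/N_k}=O(h_k)$.

Take a cube $w$ of depth $k$ with center $x$, and let $f=\Lambda\operatorname{dist}_\infty(\cdot,\mathbb R^d\setminus w)^s$. Then $f\in\mathcal H$, $0\le f\le h_k$ and $f(x)\ge h_k/4$.

Work on the event (9). At the root, $\sum\delta_i^2\le CN_kh_k^2$. For $c_3$ small enough, (4) therefore gives
$$\Omega_{v_j}\le2^{1-j}n^{Cc_3+C\eta}\le2^{-j+k/4}\qquad(1\le j\le J).$$
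For $j\le k/2$, we have
$$|\hat y_{v_j}|\le C2^{-k/2}h_k+C\sqrt{\log n/N_j}=o(h_k).$$
The deeper nodes contribute to $|\hat f(x)|$ at most
$$C\sum_{k/2<j<J}2^{-j+k/4}\big(1+2^{(j-k)/2}\big)h_k+C2^{-J+k/4}\sqrt{\log n}=o(h_k).$$
Hence $\mathbb E|\hat g(x)|=o(h_k)$ for every $M$, and
$$\mathcal R_\infty\ge\frac{h_k}5\ge c\Big(\frac{\log n}{\eta'n}\Big)^\rho. \tag{12}$$

### 7.4 End of the proofs

Choose $C_1$ large enough that $n^{c_2\eta/8}\ge2(\log n)^{2\rho}$ whenever $\eta\ge C_1\eta_n$. For $C_1\eta_n\le\eta\le1/2$, inequality (10) then implies the lower bound of Theorem 3, as well as its statement in probability. For $1/\log n\le\eta\le C_1\eta_n$, the lower bound follows from (12), because $n^{c\eta}\le(\log n)^\rho$ when $c\le\rho/C_1$. This proves Theorem 3.

For Theorem 4, take $\eta=c\eta_n$ with $c$ small enough that $n^{C\eta}\le(\log n)^\rho$. Theorem 3 then gives the upper bound. The matching lower bound follows from (12) when $\eta\le C_1\eta_n$, and from (10) when $C_1\eta_n\le\eta\le1/2$. When $M=n^{o(1)}$, inequality (11) covers $\eta>1/2$. ∎
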